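# Auto-Pruning in Bernoulli β-Variational Autoencoders and the Sign Rank of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** While eigenvalues determine which latent units a Gaussian β-variational autoencoder (β-VAE) with affine decoder keeps, the corresponding rule for binary data rests on an approximation. We study the global optima of the exact Bernoulli objective and show that, as β tends to zero, pruning is governed by the sign rank of the data. If the encoder covariance is shared between inputs, the number of surviving units eventually equals the sign rank. For the usual input-dependent covariances, the total activity of the units converges to a rational number. This number agrees, up to a factor $e$ and an additive constant, with an average-case version of the sign rank. For $d$ independent fair bits it is $(1/2+o(1))d$. Further, lowering β can reduce the number of surviving units from arbitrarily many to two, and deciding whether at most two survive is hard for the existential theory of the reals.

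## 1 Introduction

Variational autoencoders (Kingma and Welling, 2014) choose their own latent dimension: units that do not repay their Kullback-Leibler (KL) cost are switched off. In a β-VAE (Higgins et al., 2017), the weight β of this cost controls the auto-pruning. For a Gaussian observation model with affine decoder, a unit survives if the associated eigenvalue of the data covariance exceeds a cut-off proportional to β.

Sicks et al. (2021) read the decoder as a generalized linear model and obtain such a cut-off for other observation models, the Bernoulli model among them. According to their formula, lowering β releases one unit after another until the rank of the data is reached. The formula comes from a Taylor expansion at zero logits. For binary data and small β, however, the optimal logits diverge. This leads to our research question:

> *Which dimension of a binary data set does auto-pruning find when the KL weight tends to zero?*

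Our answer connects the exact β-VAE objective with the sign rank, a central parameter of communication complexity. We

- prove that the total activity of the units has a rational limit for every binary data set, and bound this limit from both sides by a mean sign rank.
- prove that exactly sign rank many units survive at small positive β. This holds for all data if the covariance is shared, and under a combinatorial condition for diagonal encoders.
- show that the number of surviving units is not monotone in β and is NP-hard to predict.

Section 2 discusses earlier work. Section 3 contains the general results, and Section 4 applies them to explicit data sets. Section 5 concludes. The main proofs are in Appendix A.

## 2 Motivation and Related Work

The closest work is that of Sicks et al. (2021), whose affine Bernoulli model we adopt. They compute the activity statistic of Burda et al. (2016) in closed form for their approximation. In their Bernoulli experiments, the distance between predicted and trained activities grows as β decreases. We analyse this end of the range without approximation.

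Exact optima for affine Gaussian decoders are given by Dai et al. (2018), Lucas et al. (2019) and Wang and Ziyin (2022). For general likelihoods, Doutsas and Figliuzzi (2026) derive the spectral threshold at which complete collapse becomes locally stable. That analysis concerns a neighbourhood of the zero decoder, whereas ours concerns global optima far from it.

Dai and Wipf (2019) and Koehler et al. (2022) let the noise of a Gaussian decoder vanish and relate the diverging loss to the dimension of a data manifold. We take from this work the idea of reading a dimension off the coefficient of a logarithm. Kalinin (2026) treats finitely many prototypes with an unrestricted decoder. He describes the KL term as a volume cost under a moment constraint, and finds that the squared separation of two prototypes grows logarithmically in the reconstruction weight. Both features reappear below. The sign rank enters because our decoder is affine.

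The sign rank goes back to Paturi and Simon (1986) and Alon et al. (1985). Chanpuriya et al. (2020) use it to explain exact reconstructions by logistic PCA, where the user fixes the rank. To our knowledge, it has not been related to the dimension that a VAE selects.

We borrow several further ideas. Vanishing regularization of a logistic loss leads to a margin problem (Rosset et al., 2003), and log-determinants are a known surrogate for rank (Fazel et al., 2003). Codes of variable length appear in nested dropout (Rippel et al., 2014). The factor $e$ comes from randomized online bidding (Chrobak et al., 2008).

## 3 Analysing the exact Bernoulli β-VAE objective

Let a sample of size $N$ consist of the distinct points $x^{(1)},\dots,x^{(n)}\in\{0,1\}^d$ with relative frequencies $p_i\ge 1/N$. We assume that no coordinate is constant and put $y_{ij}=2x^{(i)}_j-1$.

The prior is $\mathcal N(0,I_\kappa)$. The decoder has logits $\vartheta(z)=Wz+b$, where $W\in\mathbb R^{d\times\kappa}$ has rows $w_j^T$. The encoder assigns $\mathcal N(\mu_i,\Sigma_i)$ to $x^{(i)}$, with freely chosen means. We call it *full* if the $\Sigma_i\succ0$ are arbitrary, *diagonal* if $\Sigma_i=\operatorname{diag}(\sigma_{i1}^2,\dots,\sigma_{i\kappa}^2)$, and *shared* if all $\Sigma_i$ equal one diagonal matrix.

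With the log-normalizer $F(u)=\log(1+e^u)$ and $\xi\sim\mathcal N(0,1)$, let

$$m_{ij}=y_{ij}(w_j^T\mu_i+b_j),\qquad s_{ij}=(w_j^T\Sigma_iw_j)^{1/2},\qquad \ell_{ij}=\mathbb E\,F(-m_{ij}-s_{ij}\xi).$$

The negative β-VAE objective is $J_\beta=D+\beta K$, where

$$D=\sum_{i,j}p_i\ell_{ij},\qquad K=\frac12\sum_ip_i\left(\|\mu_i\|^2+\operatorname{tr}\Sigma_i-\log\det\Sigma_i-\kappa\right).$$

An *optimum* is a global minimizer of $J_\beta$. One exists for every $\beta>0$ (Lemma 1).

The *activity* $A_k$ of unit $k$ is the variance of $\mu_{ik}$ under $p$ (Burda et al., 2016). At an optimum it lies in $[0,1)$. The *total activity* is $T=\sum_kA_k$. A unit is *pruned* if its column of $W$ is zero, and $U$ is the number of unpruned units. At an optimum with a diagonal or shared encoder, a pruned unit follows the prior for every input.

### 3.1 The spectral prediction

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the covariance of the data. In the Bernoulli case, the formula of Sicks et al. (2021, Section 3.4) reads

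$$A_k\approx\Big(1-\frac{\beta}{4\lambda_k}\Big)_+ .\tag{1}$$

For $\kappa\ge d$, it predicts that $T$ and $U$ increase to the rank of the covariance as $\beta\downarrow0$.

### 3.2 The sign rank and the mean sign rank

**Definition 1.** A *realization* of the data consists of $W\in\mathbb R^{d\times k}$, $b\in\mathbb R^d$ and codes $z_1,\dots,z_n\in\mathbb R^k$, for some $k$, such that $y_{ij}(w_j^Tz_i+b_j)>0$ for all $i,j$. Let $\operatorname{len}(z)$ be the index of the last non-zero entry of $z$, with $\operatorname{len}(0)=0$. The *sign rank* and the *mean sign rank* are

$$r=\min\ \max_i\operatorname{len}(z_i),\qquad \nu=\min\ \sum_ip_i\operatorname{len}(z_i),$$

where both minima run over all realizations.

Since we allow a bias, the customary sign rank of the matrix $(y_{ij})$ is $r$ or $r+1$. Taking the vectors $(y_{ij})_j$ as logits shows that $r$ is at most the rank of the covariance.

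We use two classical facts. First, $d$ hyperplanes cut $\mathbb R^k$ into at most $\Pi_k=\sum_{s\le k}\binom ds$ cells, with equality exactly in general position. So at most $\Pi_k$ codes of a realization have length at most $k$. Comparing consecutive binomial coefficients gives

$$\Pi_{k-1}\le\frac{k}{d-k+1}(\Pi_k-1),\qquad 1\le k\le d.\tag{2}$$

Second, a sign vector with $s$ sign changes is the sign of a polynomial of degree $s$ at the points $1,\dots,d$ (see Alon et al., 1985).

### 3.3 The limit of the total activity

**Proposition 1.** *Fix the data, a width $\kappa\ge r$ and one of the three encoder types. There are a rational number $\rho\le r$ and a real number $c_0$ such that*

$$\min J_\beta=\beta\Big(\frac\rho2\log\log\frac1\beta+c_0+o(1)\Big)\qquad(\beta\to0).$$

*Uniformly over all optima, $D=o(\beta)$ and $T\to\rho$. For all sufficiently small β, every optimum has $U\ge r$.*

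The proof is in Appendix A.2. The next result identifies the size of ρ for every data set.

**Proposition 2.** *In the setting of Proposition 1, $\rho\ge\max\{1,\nu\}$. If $\kappa\ge d$ and the encoder is diagonal or full, then*

$$\nu\ \le\ \rho\ \le\ \min\{r,\ e\nu+e-1\}.$$

See Appendix A.3 for the proof. The upper bound arranges the units in levels whose decoder weights have different orders of magnitude. An input that is resolved at an early level leaves all later units at the prior. An input that needs a later level must also be encoded more precisely in the earlier ones.

The same construction gives a bound for sparse data. If the inputs contain $s$ ones on average, then $\rho\le 2es+e-1$ for these encoders, whatever $d$ and $N$ are.

### 3.4 Exact pruning at positive β

A small activity does not by itself mean that a unit is pruned. The following result is exact. Let $p_*$ be the largest total frequency of a subset of the data whose sign rank is less than $r$.

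**Proposition 3.** *Let $\kappa\ge r$. Assume that the encoder is shared, or that it is diagonal and $p_*<1/r$. Then $\rho=r$, and there is $\beta_0>0$ such that every optimum with $\beta<\beta_0$ has exactly $r$ unpruned units. Their activities tend to one.*

*For each $r\ge2$ there are data sets with $p_*$ arbitrarily close to $1/r$ for which the diagonal encoder has $\rho<r$.*

The proof is in Appendix A.4. The hardness of the sign rank now carries over to auto-pruning. The reduction from stretchability follows Basri et al. (2009) and Bhangale and Kopparty (2015).

**Corollary 1.** *Let $\kappa=d$ and let the encoder be diagonal or shared. Given the data, it is $\exists\mathbb R$-hard, and hence NP-hard, to decide whether all optima have $U\le2$ for all sufficiently small β.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether a simple arrangement of $d\ge5$ pseudolines in the plane is stretchable (Mnëv, 1988; Shor, 1991). Take the sign vectors of its $\Pi_2$ cells as data, with equal frequencies. Since $\Pi_2>\Pi_1$, we have $r\ge2$.

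A planar realization gives $d$ lines with at least $\Pi_2$ cells. These lines are in general position and have exactly the given sign vectors. The sign vectors of the cells determine an arrangement up to isomorphism (Björner et al., 1999). Hence $r=2$ if and only if the arrangement is stretchable. In that case (2) gives $p_*\le\Pi_1/\Pi_2<1/2$, so $U=2$ for small β. Otherwise $U\ge r\ge3$ for small β. ∎

## 4 Results for explicit data sets

Table 1 compares (1) with the exact limits.

| Data | Prediction (1) | Shared encoder | Diagonal encoder |
|---|---|---|---|
| Thermometer code | $d$ | $1$ | $1$ |
| Cells of $d\ge r^2+r$ generic hyperplanes in $\mathbb R^r$ | $d$ | $r$ | $r$ |
| One-hot vectors, $d\ge5$ | $d-1$ | $2$ | $2$ |
| Markov chain, flip probability $q\le1/2$ | $d$ | $d$ | $qd+O(\sqrt{d\log d})$ |

*Table 1: The limit of the total activity as $\beta\to0$, for $\kappa\ge d$. Frequencies are equal in the first three rows.*

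### 4.1 Threshold data

The cells of $d\ge r^2+r$ generic hyperplanes in $\mathbb R^r$ have sign rank $r$, because $\Pi_r>\Pi_{r-1}$. By (2), $p_*<1/r$, so Proposition 3 applies. Cells that are adjacent across hyperplane $j$ differ only in coordinate $j$, so the covariance has rank $d$.

The case $r=1$ includes the thermometer code $x^{(i)}_j=\mathbf 1\{j\le i\}$, $i=0,\dots,d$. Here the discrepancy is already present at $\beta=1$. The covariance is $(d+1)^{-1}$ times the inverse of $\operatorname{tridiag}(-1,2,-1)$. Thus $\lambda_k\ge(d+1)/(\pi k)^2$, and (1) predicts a total activity of order at least $\sqrt d$.

Now use one unit with encoder $\mathcal N(i/d,d^{-2})$ and logits $\vartheta_j=dz-j+1/2$. Then $\ell_{ij}\le e^{1/2-|i-j+1/2|}$ and $K\le\log d+1/2$, so $J_1\le\log d+4$. Every optimum therefore has $T\le2K\le2\log d+8$.

### 4.2 Independent bits and Markov chains

**Corollary 2.** *Let $p$ be the law of a binary sequence of length $d\ge2$ that starts with a fair bit and flips independently with rational probability $q\in(0,1/2]$ at each step. For $\kappa\ge d$ and a diagonal or full encoder,*

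$$q(d-1)\ \le\ \nu\ \le\ \rho\ \le\ q(d-1)+\tfrac12\sqrt{d\log d}+\sqrt d+1.$$

The proof is in Appendix A.5. In particular, the lower bound of Proposition 2 is asymptotically attained. All $2^d$ points occur, so $r=d$.

For $q=1/2$ the bits are independent, and one might expect one fully active unit per bit. The optimum has only half of this total activity asymptotically. The ratio of two bits per unit comes from the same cell count as the perceptron capacity of Cover (1965).

### 4.3 Pruning by lowering β

**Proposition 4.** *Let the data be the $d$ one-hot vectors with equal frequencies, let $\kappa\ge d$, and let the encoder be diagonal.*

1. *If $d\ge5$, every optimum has $U=2$ for all sufficiently small β.*
2. *For each fixed $\beta\in(0,1)$ there is $c>0$ such that, for all large $d$, every optimum has $U\ge c\log d/\log\log d$.*

The proof is in Appendix A.6. So for large $d$, decreasing β from $1/2$ towards zero removes all but two of an arbitrarily large number of units. An eigenvalue cut-off that increases with β cannot produce this behaviour.

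## 5 Conclusion

For an affine Bernoulli decoder and a vanishing KL weight, auto-pruning measures the sign rank of the data. A shared covariance gives the sign rank exactly. Input-dependent covariances give a total activity comparable to the mean sign rank. Both can be far below the rank of the covariance.

These results concern global optima and say nothing about whether training reaches them. We give no bound on $\beta_0$, and the double logarithm in Proposition 1 suggests that it can be extremely small. The statements at moderate β are those of Section 4.1 and Proposition 4(2). We do not know whether the factor $e$ in Proposition 2 is optimal.

## Appendix A: Proofs

In A.1–A.4, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the data, on κ and on a chosen subsequence, but not on β, $L$ or ε.

### A.1 Auxiliary results

The moment identities in the first lemma are known (see, for example, Kalinin, 2026).

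**Lemma 1.** *For each $\beta>0$ an optimum exists. Every optimum satisfies*

$$\sum_ip_i\mu_i=0,\qquad A_k=1-\sum_ip_i(\Sigma_i)_{kk},\qquad K=-\frac12\sum_ip_i\log\det\Sigma_i .$$

*In particular, $\mu_i$ and $\Sigma_i$ are bounded uniformly in β.*

*Proof.* On a sublevel set of $J_\beta$ the term $K$ is bounded. This confines the encoder to a compact set on which all $\Sigma_i\succ0$. Next,

$$D\ge\sum_ip_i\,\mathbb E(-m_{ij}-s_{ij}\xi)_+\quad\text{for each } j.$$

The right side is continuous and positively homogeneous of degree one in $(w_j,b_j)$. It is positive if $w_j\ne0$. It is also positive if $w_j=0\neq b_j$, since coordinate $j$ is not constant. By compactness it is bounded below by a positive multiple of $\|(w_j,b_j)\|$. So sublevel sets are compact, and an optimum exists.

Translating $z$, or rescaling one of its coordinates, preserves the encoder type and can be compensated in the decoder. Stationarity of $K$ under these changes gives $\sum_ip_i\mu_i=0$ and $\sum_ip_i(\mu_{ik}^2+(\Sigma_i)_{kk})=1$. The claims follow. ∎

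**Lemma 2.** *Consider an optimum with a diagonal or shared encoder and all $m_{ij}\ge0$. Put $\delta=2ND/\beta$. Then every unpruned unit has $A_k\ge(1-\delta)/N$.*

*Proof.* If Λ is standard logistic, then $F(-u)=\mathbb E(\Lambda-u)_+$. Hence $\ell_{ij}=\mathbb E(Y-m_{ij})_+$ for $Y=\Lambda+s_{ij}\xi$ with independent summands. Let $a_{ij}=\mathbb P(Y>m_{ij})$, and let $h_{ij}>0$ be the density of $Y$ at $m_{ij}$. Differentiation and the heat equation give

$$\partial\ell_{ij}/\partial m_{ij}=-a_{ij},\qquad \partial\ell_{ij}/\partial(s_{ij}^2)=h_{ij}/2 .$$

The density of $Y$ is symmetric and log-concave, so it does not increase on $[0,\infty)$. Thus $\mathbb P(Y>m_{ij}+t)\ge(a_{ij}-h_{ij}t)_+$ for $t\ge0$. Integrating over $t$ yields $a_{ij}^2\le2\ell_{ij}h_{ij}$.

Let unit $k$ be unpruned and put $Q_i=\beta^{-1}\sum_jh_{ij}w_{jk}^2>0$. Stationarity in $\mu_{ik}$ gives $\beta\mu_{ik}=\sum_ja_{ij}y_{ij}w_{jk}$. By the Cauchy-Schwarz inequality,

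$$\mu_{ik}^2\le\frac{Q_i}{\beta}\sum_j\frac{a_{ij}^2}{h_{ij}}\le\delta Q_i .$$

Stationarity in the variances gives $\sigma_{ik}^{-2}-1=Q_i$ for the diagonal encoder, and $\sigma_{ik}^{-2}-1=\sum_lp_lQ_l$ for the shared one. In both cases all $\sigma_{ik}<1$, and Lemma 1 gives

$$\sum_ip_i(1-\sigma_{ik}^2)=A_k\le\delta\sum_ip_i\frac{1-\sigma_{ik}^2}{\sigma_{ik}^2}.$$

So $\sigma_{ik}^2\le\delta$ for some $i$. For this $i$, we get $A_k\ge p_i(1-\sigma_{ik}^2)\ge(1-\delta)/N$. ∎

### A.2 Proof of Proposition 1

**A margin problem.** For $L>0$, let $\mathcal M(L)$ be the set of parameters of the given encoder type with

$$w_j\ne0\quad\text{and}\quad m_{ij}\ge\sqrt L\,s_{ij}\qquad\text{for all }i,j.$$

Put $R(L)=\inf_{\mathcal M(L)}K\ge0$. Take a realization in $\mathbb R^r$; its rows are non-zero since no coordinate is constant. Use its codes as means, give these $r$ units the variance $c/L$, and prune the others. This shows that $R$ is finite and that $R(L)\le\frac r2\log L+C$ for $L\ge1$.

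The map $(\mu_i,\Sigma_i,W)\mapsto(t\mu_i,t^2\Sigma_i,W/t)$ preserves $\mathcal M(L)$. The value of $t$ that minimizes $K$ yields $\sum_ip_i(\|\mu_i\|^2+\operatorname{tr}\Sigma_i)=\kappa$. Therefore

$$e^{-2NR(L)}=\sup\prod_i(\det\Sigma_i)^{Np_i},$$

where the supremum runs over the points of $\mathcal M(L)$ with this normalization.

The exponents $Np_i$ are integers. By the Tarski-Seidenberg theorem, the right side is a semi-algebraic function of $L$, with values in $(0,1]$. Every positive semi-algebraic function is asymptotic at infinity to $aL^\alpha$, with $a>0$ and $\alpha\in\mathbb Q$ (Puiseux expansion; see van den Dries and Miller, 1996). Hence

$$R(L)=\frac\rho2\log L+c_1+o(1)\tag{3}$$

for some rational $\rho\in[0,r]$ and some $c_1\in\mathbb R$.

**Upper bound.** Put $\lambda=\log(1/\beta)$ and $L'=2\lambda+\sqrt\lambda$. Choose a point of $\mathcal M(L')$ with $K\le R(L')+1/\lambda$. Each eigenvalue $v$ of each $\Sigma_i$ satisfies $v-1-\log v\le2NK\le C\log\lambda$. So it lies in $[\lambda^{-C},\lambda^C]$.

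Multiply each $(w_j,b_j)$ by a positive number such that $\min_is_{ij}=\sqrt{L'}$. This changes neither $K$ nor the ratios $m_{ij}/s_{ij}$. Now $\alpha_{ij}=\sqrt{L'}/s_{ij}\in[\lambda^{-C},1]$. Since $\log(1+v)\le v^\alpha/\alpha$ for $v\ge0$ and $\alpha\in(0,1]$,

$$\ell_{ij}\le\alpha_{ij}^{-1}\exp\big(-\alpha_{ij}m_{ij}+\alpha_{ij}^2s_{ij}^2/2\big)\le\lambda^Ce^{-L'/2}=o(\beta).$$

Together with (3), this gives

$$\min J_\beta\le\beta\,(R(2\lambda)+o(1)).\tag{4}$$

**Lower bound.** By (4), every optimum satisfies

$$\log2\cdot\mathbb P(m_{ij}+s_{ij}\xi\le0)\le\ell_{ij}\le C\beta\log\lambda .$$

For small β this excludes $w_j=0$, because the probability would then be one for some $i$. By Gaussian tail asymptotics, all optima lie in $\mathcal M(L_\beta)$ for some $L_\beta=(2+o(1))\lambda$. Hence $K\ge R(L_\beta)=R(2\lambda)+o(1)$. Comparing with (4), we obtain

$$K=R(L_\beta)+o(1),\qquad D=o(\beta),\tag{5}$$

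uniformly over the optima. This proves the expansion of $\min J_\beta$. Since all $m_{ij}>0$, the means form a realization, so $U\ge\operatorname{rank}W\ge r$.

**Total activity.** Fix $t>0$ and multiply $b$ and all means of an optimum by $\sqrt t$. The result lies in $\mathcal M(tL_\beta)$. The means are centred, so $K$ changes by $(t-1)T/2$. Thus $R(tL_\beta)\le K+(t-1)T/2$, and (3) and (5) give

$$(t-1)T\ge\rho\log t+o(1).$$

Let $\beta\to0$. Taking $t\downarrow1$ then gives $\liminf T\ge\rho$, and taking $t\uparrow1$ gives $\limsup T\le\rho$. ∎

### A.3 Proof of Proposition 2

**Lower bound.** Take any sequence of optima with $\beta\to0$ and write $L=L_\beta$. Let $G_i\in\mathbb R^{d\times\kappa}$ have the rows $w_j^T/m_{ij}$. Let $g_{i1}\ge\dots\ge g_{i\kappa}\ge0$ be the square roots of the eigenvalues of $G_i^TG_i$.

The margin condition gives $\operatorname{tr}(G_i\Sigma_iG_i^T)\le d/L$, and hence $\Sigma_i^{-1}\succeq(L/d)G_i^TG_i$. As $\Sigma_i$ is bounded,

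$$\Sigma_i^{-1}\succeq c\,(I+LG_i^TG_i).\tag{6}$$

By Lemma 1, (3) and (5), it follows that

$$\rho\log L\ge\sum_ip_i\sum_k\log(1+Lg_{ik}^2)-C.\tag{7}$$

The number $m_{ij}/\|w_j\|$ is the distance from $\mu_i$ to the hyperplane $\{\vartheta_j=0\}$. This hyperplane separates two of the bounded means. So

$$m_{ij}\le C\|w_j\|,\qquad\text{and hence}\qquad g_{i1}\ge c.\tag{8}$$

Pass to a subsequence along which each $g_{ik}$ converges in $[0,\infty]$ and corresponding orthonormal eigenbases of the $G_i^TG_i$ converge. Let $k_i$ be the number of indices $k$ with $\lim g_{ik}>0$. Then $k_i\ge1$ by (8), and $\rho\ge\sum_ip_ik_i$ by (7). The next lemma therefore completes the lower bound.

**Lemma 3.** *There is a realization with $\operatorname{len}(z_i)\le k_i$ for all $i$.*

*Proof.* Let $H_i$ be the span of the last $\kappa-k_i$ eigenvectors of $G_i^TG_i$, and let $H_i^\infty$ be its limit. Choose a basis $f_1,\dots,f_\kappa$ of $\mathbb R^\kappa$ such that

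$$\operatorname{span}(f_1,\dots,f_{k_i})\oplus H_i^\infty=\mathbb R^\kappa\qquad\text{for every }i.$$

A generic basis will do, as it need only avoid the zeros of finitely many non-zero polynomials.

Far enough along the subsequence, we can write $\mu_i=a_i+h_i$ with $a_i\in\operatorname{span}(f_1,\dots,f_{k_i})$ and $h_i\in H_i$. The projections defining this decomposition converge, so the $h_i$ are bounded. The definition of $k_i$ then gives $\|G_ih_i\|\to0$. Eventually,

$$y_{ij}(w_j^Ta_i+b_j)\ge m_{ij}(1-\|G_ih_i\|)>0\qquad\text{for all }i,j.$$

Writing $W$ and the $a_i$ in the basis $(f_k)$ gives the realization. ∎

**Upper bound.** We use the following construction.

**Lemma 4.** *Let $\kappa\ge d$ and let the encoder be diagonal or full. Let $v_1,\dots,v_d$ be a basis of $\mathbb R^d$. Suppose that for each $i$ some vector $u_i=\sum_{k\le l_i}c_{ik}v_k$, with $1\le l_i\le d$, satisfies $y_{ij}u_{ij}>0$ for all $j$. Let $0<B_1<B_2<\dots$ be a finite or infinite sequence with a term that is at least $d$, and put $\tau(k)=\min\{t:B_t\ge k\}$. Then*

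$$\rho\le\sum_ip_i\sum_{t\le\tau(l_i)}B_t.\tag{9}$$

*Moreover, $\rho\le e\sum_ip_il_i-1$.*

*Proof.* Write $\tau_i=\tau(l_i)$, put $c_{ik}=0$ for $k>l_i$, and let $\varepsilon\in(0,1)$. Set $b=0$ and prune the units $k>d$. For $k\le d$, let column $k$ of $W$ be $\varepsilon^{\tau(k)}v_k$, and set

$$(\mu_{ik},\sigma_{ik})=\begin{cases}\big(\varepsilon^{\tau_i-\tau(k)}c_{ik},\ \varepsilon^{\tau_i+1-\tau(k)}\big),&\tau(k)\le\tau_i,\\(0,1),&\tau(k)>\tau_i.\end{cases}$$

Then $W\mu_i=\varepsilon^{\tau_i}u_i$. So $m_{ij}\ge c\,\varepsilon^{\tau_i}$ and $s_{ij}\le C\varepsilon^{\tau_i+1}$, and the parameters lie in $\mathcal M(c\,\varepsilon^{-2})$. As $\varepsilon\to0$,

$$K=\log(1/\varepsilon)\sum_ip_i\sum_{k\le d}(\tau_i+1-\tau(k))_++O(1).$$

The inner sum equals $\sum_{t\le\tau_i}\#\{k\le d:\tau(k)\le t\}$, which is at most $\sum_{t\le\tau_i}B_t$. Now (3) gives (9).

For the last claim, take $B_t=e^{\omega+t-1}$ with ω uniform on $[0,1)$. If $t\le\tau_i$, then $\omega+t-1<1+\log l_i$. So the expectation of the inner sum in (9) is at most $\int_0^{1+\log l_i}e^s\,ds=el_i-1$. ∎

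Take a realization that attains ν. The linear spans of $b$ and the first $k$ columns of $W$ form a chain, with dimensions at most $k+1$. A basis adapted to this chain satisfies the assumption of Lemma 4 with $l_i=\min\{d,\operatorname{len}(z_i)+1\}$. Hence $\rho\le e(\nu+1)-1$. ∎

For the basis $v_k=(j^{k-1})_{j\le d}$, we may take $l_i$ to be one plus the number of sign changes of $(y_{ij})_j$. This is at most $1+2\|x^{(i)}\|_1$, which gives the bound for sparse data in Section 3.3.

### A.4 Proof of Proposition 3

Take any sequence of optima with $\beta\to0$, and pass to a subsequence as in A.3. We first show that $\bar\Sigma=\sum_ip_i\Sigma_i$ has $r$ eigenvalues that tend to zero.

**Shared encoder.** By Lemma 3, some $i$ has $k_i\ge r$. Since $\bar\Sigma=\Sigma_i$, the claim follows from (6).

**Diagonal encoder.** Let $\widehat W$ have the rows $w_j^T/\|w_j\|$, and let γ be its $r$-th singular value. It is positive because $\operatorname{rank}W\ge r$. By (8),

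$$G_i^TG_i\succeq c\,\widehat W^T\widehat W.\tag{10}$$

So $g_{ik}\ge c\gamma$ for $k\le r$. Since $g_{i1}\ge c$, we get

$$\prod_{k\le r}g_{ik}\ge c\,\gamma^{r-1}\qquad\text{for all } i.$$

Put $\Delta_i=\min_jm_{ij}/\|w_j\|$. One row of $G_i$ has norm $1/\Delta_i$, and $G_i^TG_i\preceq\Delta_i^{-2}\widehat W^T\widehat W$. Thus $g_{i1}\ge1/\Delta_i\ge g_{ir}/\gamma$. If $k_i\ge r$, then $g_{ir}\ge c$ eventually, so

$$\prod_{k\le r}g_{ik}\ge c/\gamma\qquad\text{whenever }k_i\ge r.$$

By Lemma 3, the points with $k_i<r$ have sign rank less than $r$. Their total frequency $p'$ is therefore at most $p_*$. Inserting both product bounds in (7) gives

$$\rho\log L\ge r\log L+2(1-rp')\log(1/\gamma)-C.$$

As $\rho\le r$ and $rp'<1$, it follows that $\gamma\ge c$. By (6) and (10), $\bar\Sigma\preceq C(I+L\widehat W^T\widehat W)^{-1}$, which proves the claim.

**Counting units.** In both cases, Lemma 1 gives $\bar\Sigma=\operatorname{diag}(1-A_k)$. So the $r$ largest activities tend to one. Since $T\to\rho\le r$, we get $\rho=r$, and all other activities tend to zero. By (5), the number δ in Lemma 2 tends to zero. Hence those other units are eventually pruned.

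Thus every sequence of optima with $\beta\to0$ has a subsequence along which $U=r$ and the $r$ largest activities tend to one. This proves the first part.

**The constant $1/r$.** Take the cells of $d$ generic hyperplanes in $\mathbb R^r$, with a realization $(W,b,z_i)$ in which all $w_{j1}\ne0$. One cell contains $(t,0,\dots,0)$ for all large $t$. Give it a rational frequency $q\in(1/r,1)$, and spread the remaining frequency equally over the other cells. By (2),

$$q\le p_*\le q+\frac{r}{d-r+1}.$$

Prune all but $r$ units and use the logits $W\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)z+\varepsilon b$. Encode the distinguished point with mean $(1,0,\dots,0)$ and standard deviations $(\varepsilon,1,\dots,1)$. Encode every other point with mean $(\varepsilon z_{i1},z_{i2},\dots,z_{ir})$ and standard deviations $(\varepsilon^2,\varepsilon,\dots,\varepsilon)$.

For small ε, all ratios $m_{ij}/s_{ij}$ are at least $c/\varepsilon$. Computing $K$ and using (3) gives

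$$\rho\le q+(1-q)(r+1)=r+1-rq<r.$$

Finally, choose $q$ close to $1/r$ and $d$ large. ∎

### A.5 Proof of Corollary 2

The number $S$ of sign changes has the distribution $\operatorname{Bin}(d-1,q)$. Exactly $2\sum_{s\le k}\binom{d-1}s\ge\Pi_k$ points have $S\le k$. Since $q\le1/2$, each of them is at least as frequent as any point with $S>k$. In any realization, at most $\Pi_k$ codes have length at most $k$, so their total frequency is at most $\mathbb P(S\le k)$. Summing the complementary probabilities over $k\ge0$ gives $\nu\ge\mathbb ES=q(d-1)$.

For the upper bound, put $B_1=1+q(d-1)+\frac12\sqrt{d\log d}$. If $B_1\ge d$, the claim follows from $\rho\le r\le d$. Otherwise apply (9) with $B_2=d$ and the polynomial basis, for which $l=S+1$. Hoeffding's inequality gives

$$\rho\le B_1+d\,\mathbb P(S+1>B_1)\le B_1+\sqrt d.\qquad∎$$

### A.6 Proof of Proposition 4

**Part 1.** The codes $z_i=(i,i^2)$ admit the affine logits $\vartheta_j(z_i)=\frac12-(i-j)^2$, so $r\le2$. No three one-hot vectors can be realized on a line, since the middle code cannot be separated from both others. Hence $r=2$ and $p_*\le2/d<1/2$, and Proposition 3 applies.

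**Part 2: a competitor.** Fix $\beta\in(0,1)$ and let $d\to\infty$. Put $u=\sqrt{2\log d}$ and $\vartheta_j(z)=uz_j-u^2$. Encode $x^{(i)}$ by $\mathcal N(u,u^{-2})$ in unit $i$ and by the prior in all other units. Then $\ell_{ii}=\mathbb EF(\xi)$, and $\ell_{ij}\le\mathbb Ee^{u\xi-u^2}=1/d$ for $j\ne i$. Computing $K$ gives

$$\min J_\beta\le\beta\big(\log d+\tfrac12\log\log d\big)+O(1).\tag{11}$$

**Part 2: few units.** Suppose that an optimum has $U\le k:=\lfloor c\log d/\log\log d\rfloor$, where $c=c(\beta)\in(0,1)$ is chosen below. After deleting pruned units, we may take the latent space to be $\mathbb R^k$. Let $Z\sim\mathcal N(0,I_k)$, and let

$$P_i(z)=\frac{e^{\vartheta_i(z)}}{\prod_j(1+e^{\vartheta_j(z)})}$$

be the probability of decoding $x^{(i)}$. Then $\sum_iP_i\le1$. The Gibbs variational inequality gives

$$J_\beta\ge\frac\beta d\sum_i\log\frac1{I_i},\qquad I_i=\mathbb E\big[P_i(Z)^{1/\beta}\big]\le1.\tag{12}$$

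Put $\eta=(\log d)^{-2/(1-\beta)}$. Call $j$ *flat* if $\|w_j\|\le\eta^{-2}$, and *steep* otherwise. We form classes by the volumetric covering bound and discard some indices.

- Split the flat indices into at most $(5\eta^{-3})^k$ classes, within which the $w_j$ differ by at most η. From each class, discard the $\lceil1/\eta\rceil$ indices with the largest $b_j$, or all indices if there are fewer.
- Split the steep indices into at most $(5\eta^{-2})^k$ classes, within which the $w_j/\|w_j\|$ differ by at most $\eta^2$. From each class, discard one index with the largest $b_j/\|w_j\|$.

At most $(5\eta^{-3})^{k+1}$ indices are discarded. For small $c$ and large $d$, this number is at most $\sqrt d$.

Let $\|z\|\le1/\eta$ and let $i$ be retained. If $i$ is flat, there are $\lceil1/\eta\rceil$ discarded indices $j$ with $\vartheta_j(z)\ge\vartheta_i(z)-1$. For these, $P_j(z)\ge P_i(z)/e$. Hence $P_i(z)\le e\eta$.

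Now suppose that $i$ is steep and $P_i(z)>e\eta$. Then $\vartheta_i(z)\ge-\log(1/\eta)$, and $\vartheta_j(z)\le\log(1/\eta)$ for $j\ne i$. Write $\tilde\vartheta_j=\vartheta_j/\|w_j\|$ for steep $j$. We obtain $\tilde\vartheta_i(z)\ge-\eta$, and $\tilde\vartheta_j(z)\le\eta$ for all steep $j\ne i$. Comparison with the discarded index in the class of $i$ gives $\tilde\vartheta_i(z)\le2\eta$. Therefore

$$\max_{j\text{ steep}}\tilde\vartheta_j(z)\in[-\eta,2\eta].\tag{13}$$

We use Nazarov's inequality (see Chernozhukov et al., 2017). For a centred Gaussian vector $Y\in\mathbb R^m$ with unit variances, $a\in\mathbb R^m$ and $t>0$, it states that

$$\mathbb P(Y_j\le a_j+t\ \ \forall j)-\mathbb P(Y_j\le a_j\ \ \forall j)\le t\,(\sqrt{2\log m}+2).$$

So $Z$ satisfies (13) with probability at most $3\eta(\sqrt{2\log d}+2)$. Further, $\mathbb P(\|Z\|>1/\eta)\le k\eta^2\le\eta$. Outside these two events, all retained $i$ have $P_i\le e\eta$. Since $\sum_iP_i\le1$ and $1/\beta>1$, we get for large $d$

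$$\sum_{i\text{ retained}}I_i\le\eta+3\eta(\sqrt{2\log d}+2)+(e\eta)^{1/\beta-1}\le\frac1{\log d}.$$

Let $d'\ge d-\sqrt d$ be the number of retained indices. Dropping the other terms in (12) and applying Jensen's inequality yields

$$J_\beta\ge\beta\,\frac{d'}d\log(d'\log d)=\beta(\log d+\log\log d)-o(1).$$

For large $d$, this contradicts (11). ∎
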